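\documentclass[11pt]{amsart}
\usepackage{amsfonts,amssymb,amsmath}

\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\newtheorem{corollary}{\bf Corollary}[section]
\numberwithin{equation}{section}
\newcommand{\T}{\mathcal{T}}
\newcommand{\D}{\mathcal{D}}

\title[Finite Horizon Values of Risk-sensitive Games]
{Finite Horizon Values of Risk-sensitive Games for Continuous Time Markov Chains beyond the Small Cost Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
\noindent
We consider zero-sum risk-sensitive games for irreducible continuous time Markov chains on a countable state space, with bounded rates, running cost in $[0,R]$ and a Lyapunov condition with drift rate $\gamma$. The ergodic constant obtained by truncating the cost differs from the upper and lower values of the ergodic game by at most $((\sqrt R-\sqrt\gamma)^+)^2$, and this bound is sharp. The logarithm of the finite horizon value is either asymptotically affine or obeys an explicit inequality between two growth rates. Conversely, take any function with slopes in a compact subset of $(0,R)$ which obeys this inequality strictly. For large times, and up to an arbitrarily small uniform error, it is the logarithm of the finite horizon value of such a game. For every $R>\gamma$ we obtain a control problem with two actions in which the ergodic Hamilton-Jacobi-Isaacs equation has a positive solution, but no limit point of the normalized finite horizon value solves it.
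\end{abstract}

\maketitle

\noindent
{\it Key words:} Risk-sensitive cost, finite horizon value, ergodic cost, HJI equation, small cost condition, relative value iteration.

\vspace{3mm}
\noindent
{\it 2020 Mathematics Subject Classification.} Primary 91A15, Secondary 93E20, 60J27.

\section{Introduction}

This paper examines the method by which Ghosh, Suresh Kumar and Pal \cite{GSP}, following \cite{SP}, solve the ergodic risk-sensitive zero-sum game for a continuous time Markov chain. They start from the finite horizon value $\psi(t,i)$ and the formal separation of variables $\psi(t,i)=e^{\rho t}\hat\psi(i)$. They set the cost to zero outside $\{1,\dots,n\}$, let $t\to\infty$ in the normalized finite horizon value to get a constant $\rho^n$, and then let $n\to\infty$. Under a Lyapunov condition with drift rate $\gamma=2\delta$, they identify $\lim\rho^n$ with the value of the game when the cost is bounded by some $R<\gamma/4$. By a different method, and with an additional accessibility hypothesis, saddle points were later obtained for $R<\gamma$ in \cite{GGPP}; see \cite{BP} for the control problem.

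We ask what the two limits give when the cost is not small. We keep the other hypotheses of \cite{GSP}, namely bounded rates, irreducibility and the Lyapunov condition, and prove the following.

\begin{itemize}
\item Let $\rho_*=\lim\rho^n$. The upper and lower values of the ergodic game, and all limit points of $t^{-1}\ln\psi(t,1)$, lie between $\rho_*$ and $\max\{\rho_*,R\rho_*/(\gamma+\rho_*)\}$. Hence the error of the method is at most
\[
\big((\sqrt R-\sqrt\gamma)^+\big)^2 .
\]
No smaller bound in terms of $R$ and $\gamma$ is possible (Theorems \ref{growth}, \ref{ergodic} and \ref{sharp}).

\item The function $\ln\psi(\cdot,1)$ is asymptotically affine or satisfies the inequality (\ref{nec}) below. Apart from boundary cases there is no other constraint. Every function with slopes in a compact subset of $(0,R)$ which satisfies (\ref{nec}) strictly agrees, within any given $\epsilon$ and for all large $t$, with $\ln\psi(t,1)$ in some game. This game has finite action sets and boundedly many successors of each state (Corollary \ref{dich} and Theorem \ref{main}).

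\item For $R<\gamma$ the separation of variables is asymptotically correct (Theorem \ref{conv}). For every $R>\gamma$ it can fail along every sequence of horizons. In our example only the minimizer acts, and $e^{-\rho t}\psi(t,1)$ stays between positive constants while rising and falling at fixed intervals (Theorem \ref{osc}). This cannot happen if only the maximizer acts (Theorem \ref{maxonly}).
\end{itemize}
In the examples, the Lyapunov function and the bound on the rates depend on the prescribed function and on the accuracy.

Convergence of normalized finite horizon values has been proved under stability or near-monotonicity hypotheses for uncontrolled chains \cite{BaM}, controlled chains \cite{BoM} and controlled diffusions \cite{AB}; see \cite{AP} for rates. Theorem \ref{conv} is a version of these results for games, proved by an argument of Harris type (cf.\ \cite{HM}). On the negative side, the large deviation principle can fail for a bounded function of a recurrent chain \cite{BS}. The risk-sensitive optimality inequality can be strict under a Doeblin condition \cite{CC}, and the generalized principal eigenvalue can be smaller than the risk-sensitive cost \cite[Section 3.1]{BB}. Ratio limits for uncontrolled chains fail in examples of Dyson \cite[Part I, \S10]{Chung}, Kesten \cite{Kesten} and Kozma \cite{Kozma}. We borrow from Dyson's example the use of long one-way corridors. The idea of prescribing a value function and then building a game for it appears in Vigeral's work \cite{Vig} on risk-neutral games with compact action sets. To our knowledge the sharp constant, the realization theorem and the oscillation at fixed intervals are new.

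Section 2 fixes the model and the notation. In Section 3 we derive the constraints which every finite horizon value obeys. Games with a prescribed finite horizon value are built in Section 4, and Section 5 applies them to the two limits. Section 6 has some final comments.

\section{Problem Description}

We use the model of \cite{GSP}. The state space is $S=\{1,2,\dots\}$. Player 1 (the minimizer) and player 2 (the maximizer) have compact metric action spaces $U_1$ and $U_2$. We put $U=U_1\times U_2$, $V_k=\mathcal P(U_k)$ and $V=V_1\times V_2$. The rates $\pi_{ij}(u)$ and the running cost $r(i,u)$ are continuous in $u\in U$, and
\[
\pi_{ij}(u)\ge0\ \ (i\ne j),\quad \sum_j\pi_{ij}(u)=0,\quad -\pi_{ii}(u)\le M<\infty,\quad 0\le r(i,u)\le R .
\]
They are extended to $v=(v_1,v_2)\in V$ by integration against $v_1\otimes v_2$. A Markov strategy of player $k$ is a measurable map $[0,\infty)\times S\to V_k$, and $\mathcal M_k$ is the set of these maps. A strategy which does not depend on time is stationary. The controlled chain is denoted by $Y(\cdot)$. We write
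\[
\Pi_vf(i)=\sum_j\pi_{ij}(v)f(j),\qquad L_vf(i)=\Pi_vf(i)+r(i,v)f(i),
\]
\[
Hf(i)=\inf_{v_1\in V_1}\sup_{v_2\in V_2}L_{v_1,v_2}f(i).
\]
Every game in this paper satisfies the following two conditions.

\medskip
\noindent{\bf (A1)} There are $\gamma>0$, $b>0$, a finite set $C\ni1$ and $W:S\to[1,\infty)$ tending to infinity such that $\Pi_vW\le-\gamma W+bI_C$ for all $v\in V$.

\noindent{\bf (A2)} Each pair of stationary strategies gives an irreducible chain.

\medskip
The constant $\gamma$ is $2\delta$ in \cite{GSP}. We take the risk-sensitive parameter to be $1$; for another value $\theta>0$, replace $r$ by $\theta r$. The reference state $1$ is arbitrary. We also use the following terms.
\begin{itemize}
\item $B_W(S)$ is the Banach space of functions with $\|f\|_W=\sup_i|f(i)|/W(i)<\infty$.
\item A state $j\neq i$ is a successor of $i$ if $\pi_{ij}(u)>0$ for some $u$.
\item $\Phi(x)=\max\{x,\,Rx/(\gamma+x)\}$ for $x\ge0$.
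\end{itemize}
The function $\Phi$ is increasing, and $\Phi(x)=x$ for $x\ge R-\gamma$. Moreover
\begin{equation}\label{gap}
\max_{x\ge0}\,(\Phi(x)-x)=\big((\sqrt R-\sqrt\gamma)^+\big)^2 ,
\end{equation}
the maximum being attained at $x=\sqrt{R\gamma}-\gamma$ when $R>\gamma$.

\subsection{Ergodic Cost Criterion}
For Markov strategies $v_1,v_2$ let $\mathcal C_t=\int_0^tr(Y(s),v_1(s,Y(s)),v_2(s,Y(s)))\,ds$ and
\[
\rho^{v_1,v_2}=\limsup_{t\to\infty}\frac1t\ln E_1^{v_1,v_2}\big[e^{\mathcal C_t}\big].
\]
The lower and upper values are
\[
\underline\rho=\sup_{v_2\in\mathcal M_2}\inf_{v_1\in\mathcal M_1}\rho^{v_1,v_2},\qquad
\overline\rho=\inf_{v_1\in\mathcal M_1}\sup_{v_2\in\mathcal M_2}\rho^{v_1,v_2}.
\]
The ergodic Hamilton-Jacobi-Isaacs (HJI) equation is
\begin{equation}\label{hji}
H\hat\psi=\rho\,\hat\psi .
\end{equation}

\subsection{Finite Horizon Criterion}
By (A1), $\sum_{j\ne i}\pi_{ij}(v)W(j)\le(M+b)W(i)$. Hence $H$ is globally Lipschitz on $B_W(S)$, and the equation $\dot f=Hf$ defines a continuous, positively homogeneous flow $\T_t$ on this space.

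If $f$ is bounded, so is $\T_tf$. In that case $\T_tf(i)$ is the value of the game with payoff $E_i^{v_1,v_2}[e^{\mathcal C_t}f(Y(t))]$, and both players have optimal Markov strategies. This is the standard verification by Fan's minimax theorem, measurable selection and It\^o's formula; see \cite[Sections 3 and 4]{GSP}. We set
\[
\psi(t)=\T_t1,\qquad \bar\psi(t)=\frac{\psi(t)}{\psi(t,1)},\qquad \phi(t)=\T_tI_{\{1\}},\qquad h(t)=\ln\phi(t,1).
\]
A superscript $n$ indicates that $r$ is replaced by the truncated cost $r_n=rI_{\{1,\dots,n\}}$.

For a nondecreasing Lipschitz function $g$ on $[0,\infty)$ we define two growth rates:
\[
\Lambda(g)=\limsup_{t\to\infty}\frac{g(t)}t,\qquad
\lambda(g)=\lim_{w\to\infty}\frac1w\inf_{t\ge0}\,\big(g(t+w)-g(t)\big).
\]
The second limit exists by superadditivity, and $\lambda(g)\le\Lambda(g)$. Neither rate changes under a bounded perturbation of $g$.

\section{Analysis of the Finite Horizon Value}

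In this section $K$ denotes positive constants which may change from line to line. With $\mu=R-\gamma$ we have, for all $v\in V$,
\begin{equation}\label{mu}
L_vW\le\mu W+bI_C,\qquad r(i,v)\le\mu+\gamma\quad(i\notin C).
\end{equation}
Let $H_0f(i)=\inf_{v\in V}\Pi_vf(i)$. We begin with a comparison principle.

\begin{lemma}\label{comp}
Let $f,f^*:[0,T]\times S\to\mathbb R$ be Lipschitz in $t$ for each $i$, with $|f|\le KW$, $f^*\ge-KW$ and $f(0)\le f^*(0)$. Suppose that for each $i$, and almost every $t$ such that $f(t,i)>f^*(t,i)$, we have $\dot f\le Hf$ and $\dot f^*\ge Hf^*$ at $(t,i)$. Then $f\le f^*$. The same holds with $H_0$ in place of $H$.
\end{lemma}

\begin{proof}
Let $z=(f-f^*)^+$. Then $f\le f^*+z$, with equality where $z>0$. At such a point $(t,i)$, for every $v$,
\[
L_vf\le L_vf^*+L_vz\le L_vf^*+(M+b+R)\|z(t)\|_WW(i).
\]
Hence $\|z(t)\|_W\le(M+b+R)\int_0^t\|z(s)\|_W\,ds$, and Gronwall's inequality gives $z=0$. The proof for $H_0$ is the same.
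\end{proof}

Thus $\T_t$ preserves order. Since $1\le\psi(w)\le e^{Rw}$, we get
\begin{equation}\label{slope}
\psi(t)\le\psi(t+w)\le e^{Rw}\psi(t),\qquad t,w\ge0 .
\end{equation}
Let $p_j(t)$ be the solution of $\dot p=H_0p$ with $p(0)=I_{\{j\}}$.

\begin{lemma}\label{pos}
{\rm(i)} For $t>0$ and all $i,j$ we have $p_j(t,i)>0$. For $f\in B_W(S)$ and $c\ge0$,
\[
\T_t(f+cI_{\{j\}})\ge\T_tf+c\,p_j(t).
\]
{\rm(ii)} There is $K$ such that $1\le K\phi(s+1)+e^{-\gamma s}W$ for all $s\ge0$.
\end{lemma}

\begin{proof}
(i) We have $p_j\ge0$ and
\[
\frac d{dt}\big(e^{Mt}p_j(t,i)\big)\ge e^{Mt}\min_{u\in U}\sum_{k\ne i}\pi_{ik}(u)p_j(t,k).
\]
The sum is continuous in $u$, because $\sum_{k\neq i}\pi_{ik}$ converges uniformly by Dini's theorem. Let $S'$ be the set of $i$ such that $p_j(t,i)>0$ for all $t>0$. It contains $j$. If a state $i\notin S'$ had a positive rate into $S'$ under every $u$, the minimum would be positive for all $t>0$, which is impossible. So under some pair of stationary strategies $S'$ cannot be entered from outside, and (A2) gives $S'=S$. The inequality follows from Lemma \ref{comp}, since $H(f+cp)\ge Hf+cH_0p$ for $p\ge0$.

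(ii) Let $w_0=\max\{2,2b/\gamma\}$, $D=\{W\le w_0\}$ and
\[
f(s)=1-\frac1{w_0}\Big(e^{-\gamma s}W+\frac b\gamma(1-e^{-\gamma s})\Big)\ge\frac12\big(1-e^{-\gamma s}W\big).
\]
Then $f(0)\le I_D$, and $\dot f\le H_0f$ by (A1). As $D$ is finite, $p_1(1)\ge cI_D$ for some $c>0$. Therefore $\phi(s+1)\ge p_1(s+1)\ge cf(s)$.
\end{proof}

From Lemma \ref{pos}(i) and (\ref{slope}) we obtain the Harnack inequality
\begin{equation}\label{harnack}
p_j(1,i)\,\psi(t,j)\le e^R\,\psi(t,i),\qquad t\ge0,\ i,j\in S .
\end{equation}
Since $f\ge f(1)I_{\{1\}}$ whenever $f\ge0$, we also have
\begin{equation}\label{super}
h(t+w)\ge h(t)+h(w),\qquad \psi(t+w,1)\ge e^{h(w)}\psi(t,1).
\end{equation}
Moreover $-Mt\le h(t)\le Rt$. So we may define
\[
\rho_*=\lim_{t\to\infty}\frac{h(t)}t=\sup_{t>0}\frac{h(t)}t .
\]
By Lemma \ref{pos}(ii), $\rho_*\ge0$. Theorem \ref{ergodic} will show that $\rho_*$ is the constant produced by truncation. The next lemma follows a perturbation of size $\varepsilon W$ along the flow.

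\begin{lemma}\label{tail}
Let $f\in B_W(S)$ be positive and let $c,\varepsilon\ge0$. Then
\[
\T_t(cf+\varepsilon W)\le\Big(c+\varepsilon b\int_0^t\frac{e^{\mu w}\,dw}{\min_C\T_wf}\Big)\T_tf+\varepsilon e^{\mu t}W .
\]
\end{lemma}

\begin{proof}
Write the right side as $f^*(t)=c(t)\T_tf+\varepsilon e^{\mu t}W$. By (\ref{mu}),
\[
Hf^*(t)\le c(t)H\T_tf+\varepsilon e^{\mu t}(\mu W+bI_C)\le\dot f^*(t).
\]
Now apply Lemma \ref{comp}.
\end{proof}

\begin{theorem}\label{growth}
Assume (A1) and (A2). Then
\[
\rho_*\le\liminf_{t\to\infty}\frac1t\ln\psi(t,1)\le\limsup_{t\to\infty}\frac1t\ln\psi(t,1)\le\Phi(\rho_*).
\]
\end{theorem}

\begin{proof}
The first inequality holds because $\psi\ge\phi$. For the last one, apply $\T_t$ to Lemma \ref{pos}(ii) and use Lemma \ref{tail} with $f=\phi(s+1)$. Since $\phi(w+s+1)\ge e^{h(w+s)}p_1(1)$, we get
\[
\psi(t,1)\le Ke^{h(t+s+1)}\Big(1+e^{-\gamma s}\int_0^te^{\mu w-h(w+s)}dw\Big)+W(1)e^{\mu t-\gamma s}.
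\]
Take $s=\xi t$ with $\xi\ge0$, and note that $\sup_{w\le T}|h(w)-\rho_*w|=o(T)$. The exponential growth rates of the three terms on the right are at most $\rho_*(1+\xi)$, $\max\{\rho_*,\mu\}-\gamma\xi$ and $\mu-\gamma\xi$. Hence
\begin{equation}\label{xi}
\limsup_{t\to\infty}\frac1t\ln\psi(t,1)\le\max\{\rho_*(1+\xi),\ \mu-\gamma\xi\}.
\end{equation}
For $\xi=(\mu-\rho_*)^+/(\gamma+\rho_*)$ the right side equals $\Phi(\rho_*)$.
\end{proof}

Next we show that the variables separate when $\rho_*>\mu$.

\begin{theorem}\label{conv}
Assume (A1), (A2) and $\rho_*>R-\gamma$; the last condition holds in particular if $R<\gamma$. Then $e^{-\rho_*t}\psi(t)$ converges pointwise to a positive solution of (\ref{hji}) with $\rho=\rho_*$.
\end{theorem}

\begin{proof}
{\it Step 1.} Choose $\nu\in(0,1)$ such that $\mu':=\mu+(1-\nu)\gamma<\rho_*$. By (\ref{super}),
\begin{equation}\label{fast}
e^{\mu'w}\psi(t,1)\le K\psi(t+w,1),\qquad t,w\ge0 .
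\end{equation}
By concavity $\Pi_vW^\nu\le\nu W^{\nu-1}\Pi_vW$, so $L_vW^\nu\le\mu'W^\nu$ off $C$. The function
\[
A(t)=\max_{0\le w\le t}e^{\mu'(t-w)}\max_C\psi(w)
\]
satisfies $\dot A\ge\mu'A$. The inequality $\psi\le AW^\nu$ holds on $C$ and at $t=0$, so by Lemma \ref{comp} it holds everywhere. With (\ref{harnack}) and (\ref{fast}) this gives
\begin{equation}\label{tight}
\bar\psi(t)\le KW^\nu,\qquad t\ge0 .
\end{equation}

{\it Step 2.} Let $0\le f\in B_W(S)$ and $f(t)=\T_tf$. We claim that $f(t,j)/\psi(t,j)$ has a finite limit which does not depend on $j$.

Let $c_*$ be the infimum of those $c\ge0$ for which
\begin{equation}\label{cstar}
f(t)\le c\,\psi(t)+o(1)\psi(t,1)W\quad\text{as }t\to\infty,
\end{equation}
where $o(1)$ does not depend on the state. Apply Lemma \ref{tail} to the positive function $\psi(t_0)$, and use (\ref{harnack}), (\ref{fast}) and $\mu<\mu'$. We find $K_1>0$, independent of $t_0$, such that for $c,\varepsilon\geq 0$,
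\begin{equation}\label{once}
f(t_0)\le c\,\psi(t_0)+\varepsilon\psi(t_0,1)W\quad\Longrightarrow\quad c_*\le c+K_1\varepsilon .
\end{equation}
In particular $c_*<\infty$. By (\ref{tight}), the bound (\ref{cstar}) holds with $c=c_*$. Hence $\limsup_t f(t,j)/\psi(t,j)\le c_*$ for every $j$.

Suppose that the lower limit is smaller than $c_*$ for some $j$. Then $c_*>0$, and by (\ref{harnack}) there are $\vartheta>0$ and $t_n\to\infty$ with
\[
f(t_n)+\vartheta\psi(t_n,1)I_{\{j\}}\le c_*\psi(t_n)+o(1)\psi(t_n,1)W .
\]
Put $t_n'=t_n+1$ and apply $\T_1$. Lemmas \ref{pos}(i) and \ref{tail}, together with (\ref{tight}), give
\[
f(t_n')+\vartheta\psi(t_n,1)p_j(1)\le c_*\psi(t_n')+o(1)\psi(t_n',1)W .
\]
By (\ref{tight}), $\bar\psi(t)\le W/(2K_1)$ outside a finite set which does not depend on $t$. On that set $p_j(1)$ is bounded below. So there is $\vartheta'\in(0,c_*]$ such that, for all $n$,
\[
\vartheta'\psi(t_n')\le\vartheta\psi(t_n,1)p_j(1)+\frac{\vartheta'}{2K_1}\psi(t_n',1)W .
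\]
Adding the last two inequalities and using (\ref{once}), we get $c_*\le c_*-\vartheta'/2+o(1)$. This contradiction proves the claim.

{\it Step 3.} Taking $f=\psi(w)$, we see that $\psi(t+w,j)/\psi(t,j)$ has a limit independent of $j$. The limit is $e^{\rho_*w}$, because $t^{-1}\ln\psi(t,1)\to\rho_*$ by (\ref{xi}) with $\xi=0$.

By (\ref{tight}) the family $\{\bar\psi(t)\}$ is relatively compact in $B_W(S)$. Let $\hat\psi$ be a limit point as $t\to\infty$. It is positive by (\ref{harnack}), and $\T_w\hat\psi=e^{\rho_*w}\hat\psi$ for all $w$. Thus $H\hat\psi=\rho_*\hat\psi$. By Step 2 with $f=\hat\psi$, the ratio $e^{\rho_*t}\hat\psi(j)/\psi(t,j)$ has a finite limit independent of $j$. This limit is positive, since Lemma \ref{tail} gives $\psi(t)\le\T_tW\le Ke^{\rho_*t}\hat\psi+e^{\mu t}W$.
\end{proof}

\begin{corollary}\label{dich}
Assume (A1) and (A2), and let $g=\ln\psi(\cdot,1)$. Then $0\le g'\le R$, and either $g(t)-\rho_*t$ has a finite limit or
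\begin{equation}\label{nec}
\Lambda(g)\le\frac{R\,\lambda(g)}{\gamma+\lambda(g)} .
\end{equation}
\end{corollary}

\begin{proof}
The bound on $g'$ is (\ref{slope}). If $\rho_*>R-\gamma$, apply Theorem \ref{conv}. Otherwise Theorem \ref{growth} gives $\Lambda(g)\le R\rho_*/(\gamma+\rho_*)$, and (\ref{super}) gives $\rho_*\le\lambda(g)$.
\end{proof}

We now turn to the truncated costs and the ergodic game.

\begin{theorem}\label{ergodic}
Assume (A1) and (A2). For each $n$, $\bar\psi^n(t)$ converges pointwise, as $t\to\infty$, to a positive function $\hat\psi^n$ with $H^n\hat\psi^n=\rho^n\hat\psi^n$ for some constant $\rho^n$. Furthermore $\rho^n\uparrow\rho_*$ and
\[
\rho_*\le\underline\rho\le\overline\rho\le\Phi(\rho_*)\le\rho_*+\big((\sqrt R-\sqrt\gamma)^+\big)^2 .
\]
\end{theorem}

\begin{proof}
The proofs of Lemma \ref{tail}, (\ref{xi}) and Theorem \ref{conv} apply to any $\mu$ which satisfies (\ref{mu}). For the cost $r_n$ we may take $\mu=-\gamma$ after enlarging $C$ and $b$. This gives the first assertion, with $\rho^n=\sup_th^n(t)/t\ge0$.

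By Lemma \ref{comp}, $h^n$ is nondecreasing in $n$. Also
\[
\|H\phi(t)-H^n\phi(t)\|_W\le Re^{Rt}\big/\inf_{i>n}W(i).
\]
So $h^n(t)\uparrow h(t)$ by Gronwall's inequality, and hence $\rho^n\uparrow\rho_*$.

Let player 2 repeat, with period $T$, an optimal strategy for the game with horizon $T$ and terminal function $I_{\{1\}}$. By the Markov property, $E_1[e^{\mathcal C_{kT}}]\ge e^{kh(T)}$ against every $v_1\in\mathcal M_1$. Thus $\underline\rho\ge h(T)/T$ for all $T$, and $\underline\rho\ge\rho_*$.

For the upper value, choose $v_1^n(i)\in V_1$ such that
\[
\sup_{v_2\in V_2}L^n_{v_1^n(i),v_2}\hat\psi^n(i)\le\rho^n\hat\psi^n(i)+1/n .
\]
The constants in (\ref{harnack}) do not depend on $n$. So along a subsequence $\hat\psi^n(i)\to f(i)\in(0,\infty)$ and $v_1^n(i)\to v_1^*(i)$ for every $i$, with $f(1)=1$. By Fatou's lemma, $L_{v_1^*(i),v_2}f(i)\le\rho_*f(i)$ for all $i$ and $v_2$.

Consider the game in which player 1 is held at $v_1^*$. It satisfies (A1) and (A2). By Lemma \ref{comp} its function $\phi(t)$ is at most $e^{\rho_*t}f$. Theorem \ref{growth}, applied to this game, therefore gives $\rho^{v_1^*,v_2}\le\Phi(\rho_*)$ for all $v_2\in\mathcal M_2$. The last inequality of the theorem is (\ref{gap}).
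\end{proof}

\section{Construction of Games with a Prescribed Value}

In this section we prove a converse of Corollary \ref{dich}. We fix $R>\gamma>0$ and a function $g$ which satisfies the following assumption.

\medskip
\noindent{\bf (A3)} The function $g:[0,\infty)\to\mathbb R$ is Lipschitz, $\eta\le g'\le R-\eta$ almost everywhere for some $\eta>0$, and (\ref{nec}) holds with strict inequality.

\medskip
Let $\tau(t)=\min\{e^{Rt},1\}$, and call $B\tau(t-\sigma)$ the ramp with height $B$ and corner $\sigma$. The function $e^g$ is the upper envelope of the ramps $e^{g(s)}\tau(t-s)$. A long costly corridor produces such a ramp, but its corner is smeared over a time proportional to $s$. Player 1 can restore the corner: a ramp is the minimum of two others, one with a later and one with an earlier corner, and this minimum uses neither of those corners. A single state can do this for infinitely many ramps, provided that they are far apart. We arrange such states in a tree in which the spacing doubles at each level.

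\subsection{Description of the Game}
Fix $\epsilon\in(0,1/10)$. Replace $g$ by $\max\{g(t),\ln(3/\epsilon)+\eta t/2\}$ and then halve $\eta$. This changes $g$ only on a bounded interval and preserves (A3). Put $G=e^g$ on $[0,\infty)$ and $G(t)=G(0)$ for $t<0$. Then $G$ is nondecreasing, $G\ge3/\epsilon$, and
\begin{equation}\label{env}
G(s)\tau(t-s)\le e^{-\eta|t-s|}G(t),\qquad s\ge0,\ t\in\mathbb R .
\end{equation}
The strict form of (\ref{nec}) reads $\Lambda(g)/\lambda(g)<(R-\Lambda(g))/\gamma$. So we can fix $0<\lambda<\lambda(g)$, $\Lambda>\Lambda(g)$, $\chi>1$ and $K\geq 1$ such that
\begin{equation}\label{chi}
\Lambda<\lambda\chi,\qquad \Lambda+\gamma\chi<R,
\end{equation}
\begin{equation}\label{G}
G(t)\le Ke^{\Lambda t},\qquad G(t-w)\le Ke^{-\lambda w}G(t)\qquad(0\le w\le t).
\end{equation}

The game depends on a small number $\kappa>0$, a large rate $a$, a large period $P$ and an integer $m\ge1$, chosen in this order. Put
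\[
d=\frac1R\ln\Big(1+\frac Ra\Big),\qquad P_k=2^kP,\qquad \ell_k=\kappa P_k .
\]
We always require $\kappa\le\eta/(24R)$, $a\ge\max\{4\gamma,R/\epsilon\}$, $P\ge2$ and $\ell_0\ge d$. In particular $e^{-Rd}\ge1-\epsilon$.

\medskip
\noindent{\it The tree.} There are two kinds of nodes, gates and sources. A node $y$ carries a set $A_y\subset(0,\infty)$, two numbers $\alpha_y,\beta_y$, and the ramps
\[
F_{y,s}(t)=G(s)e^{R\beta_y}\tau(t-s-\alpha_y),\qquad s\in A_y .
\]
For a gate $x$ of level $k$, the set is $A_x=\{s_x+nP_k:n=0,1,\dots\}$ with $P_k\le s_x<2P_k$. The gates of level $0$ are $x_0,\dots,x_{m-1}$, with $s_{x_j}=P+jP/m$ and $\alpha_{x_j}=\beta_{x_j}=0$.

A gate $x$ of level $k$ has six children $(x,\pm,l)$, $l=0,1,2$. The two children with $l=0$ are sources and carry the set $\{s_x\}$. Those with $l=1,2$ are gates of level $k+1$ whose sets begin at $s_x+lP_k\in[P_{k+1},2P_{k+1})$. We put
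\[
\alpha_{(x,\pm,l)}=\alpha_x-d\pm\ell_k,\qquad \beta_{(x,+,l)}=\beta_x+\ell_k,\qquad \beta_{(x,-,l)}=\beta_x .
\]
For each sign, the sets of the three children partition $A_x$. For $s\in A_x$, let $F^\pm_{x,s}=F_{y,s}$, where $y$ is the child of sign $\pm$ whose set contains $s$. The definitions give
\begin{equation}\label{min}
\min\{F^+_{x,s}(t),F^-_{x,s}(t)\}=F_{x,s}(t+d).
\end{equation}
A child $y$ of a gate of level $k$ has $|\alpha_y|\le4\ell_k$ and $0\le\beta_y\le2\ell_k$. Since $6R\ell_k\le\eta P_k/4$, (\ref{env}) yields
\begin{equation}\label{child}
F^\pm_{x,s}(t)\le e^{\eta P_k/4-\eta|t-s|}G(t).
\end{equation}

\medskip
\noindent{\it The corridors.} Let $y$ be a source whose parent $x$ has level $k$. Its only ramp has corner $\sigma=s_x+\alpha_y\geq 1$ and height $B=G(s_x)e^{R\beta_y}$. Put
\[
N=\lceil a\sigma\rceil,\qquad N'=\lceil\chi N\rceil,\qquad a_y=\frac R{1-e^{-R\sigma/N}} .
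\]
Then $a\le a_y\le a+R+1$ and $(a_y/(a_y-R))^N=e^{R\sigma}$. The source is the first state of its own corridor $y=y_1,y_2,\dots,y_{N'}$. The cost is $R$ at $y_1,\dots,y_N$. At all other states of the game the cost is $0$.

The weight of this source is $\omega_y=Be^{-R\sigma}$. The weight of a gate $x$ of level $k$ is $\omega_x=16^{-k}$.

\medskip
\noindent{\it The transitions.} The state space consists of the gates, the corridors, the reference state $1$ and one more state $o$. It is countably infinite. The action sets are $U_1=\{+,-\}$ and $U_2=\{0,\dots,m-1\}$.
\begin{itemize}
\item From $o$ the chain jumps to $1$ at rate $q=\eta\epsilon/4$.
\item It leaves $1$ at rate $a$. If player 2 uses $j$, it goes to $x_j$ with probability $1-\epsilon$, and otherwise to a uniformly chosen gate of level $0$.
\item It leaves a gate $x$ of level $k$ at rate $a$. It goes to a child $y$ with probability $\omega_y/\omega_x$ if player 1 uses the sign of $y$. If player 1 uses the other sign, this probability is $\zeta_k\omega_y/\omega_x$, where $\zeta_k=e^{-\eta P_k/2}$. With the remaining probability it goes to $o$.
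\item In a corridor it moves from $y_n$ to $y_{n+1}$ at rate $a_y$, where $y_{N'+1}=o$.
\end{itemize}
Finally we set $W(1)=W(o)=1$, $W(x)=8\cdot2^k$ for a gate $x$ of level $k$, and
\[
W(y_n)=2^k\Big(\frac{a_y}{a_y-\gamma}\Big)^{N'+1-n},\qquad 1\le n\le N',
\]
for a source $y$ whose parent has level $k$.

For a source $y$, let $\Gamma$, $\Gamma'$ and $\tilde\Gamma$ be independent gamma variables with shape and rate $(N,a_y)$, $(N'-N,a_y)$ and $(N,a_y-R)$ respectively.

\begin{lemma}\label{param}
One can choose $\kappa$, $a$ and $c>0$ so that the following hold for all large $P$, all $m$, and every source $y$, where $k$ is the level of its parent:
\begin{equation}\label{small}
\omega_yW(y)\le e^{-cP_k},\qquad KB\,(1+\lambda/a_y)^{-N'}\le e^{-cP_k},
\end{equation}
\begin{equation}\label{conc}
\Pr(\Gamma\ge\sigma-\ell_k)\ge1-\epsilon,\qquad \Pr(\tilde\Gamma\le\sigma+\ell_k)\ge1-\epsilon .
\end{equation}
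\end{lemma}

\begin{proof}
Write $s=s_x\in[P_k,2P_k)$. Then $|\sigma-s|\le4\kappa s$, $\beta_y\le2\kappa s$ and $N'=\chi a\sigma+O(1)$. By (\ref{G}),
\begin{align*}
s^{-1}\ln\big(\omega_yW(y)\big)&\le\Lambda-R+\gamma\chi+O(\kappa+1/a+1/P),\\
s^{-1}\ln\big(KB(1+\lambda/a_y)^{-N'}\big)&\le\Lambda-\lambda\chi+O(\kappa+1/a+1/P).
\end{align*}
The implied constants depend only on $R,\gamma,\lambda,\chi$ and $K$. By (\ref{chi}) we can fix $c$ and $\kappa$ so that (\ref{small}) holds for all large $a$ and $P$.

The variables $\Gamma/\sigma$ and $\tilde\Gamma/\sigma$ have mean $1+O(1/a)$ and variance $O(1/a)$, uniformly in $\sigma\ge1$. Since $\ell_k\ge\kappa\sigma/3$, Chebyshev's inequality gives (\ref{conc}) for large $a$.
\end{proof}

Fix such $\kappa$, $a$ and $c$. Then fix $P$ so large that Lemma \ref{param} applies and
\begin{equation}\label{P}
\sum_{k\ge0}16^k\big(9e^{-\eta P_k/4}+2e^{-cP_k}\big)\le\frac\epsilon2,\qquad \sum_{k\ge0}e^{-a\ell_k}\le\epsilon .
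\end{equation}
None of these choices depends on $m$.

\begin{lemma}\label{adm}
The game is well defined, has bounded rates, and satisfies (A1) and (A2).
\end{lemma}

\begin{proof}
From a gate $x$, under either action, the four children which are gates receive total probability at most $1/4$. By (\ref{small}) and (\ref{P}), the sum of $W(y)\omega_y/\omega_x$ over the two sources is at most $\epsilon/2$. So the probability of going to $o$ is positive. The mean of $W$ after the jump is at most
\[
\tfrac14\cdot2W(x)+\tfrac\epsilon2+1\le\tfrac34W(x).
\]
As $a\ge4\gamma$, we get $\Pi_vW(x)\le-\gamma W(x)$. The same inequality holds in the corridors by the definition of $W$. Each level has finitely many gates and corridor states, so $W$ tends to infinity. Thus (A1) holds with $C=\{1,o\}$. Each listed transition has a positive rate under every pair of actions, which gives (A2).
\end{proof}

\subsection{Estimates for the Value}
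Put $\psi(t,\cdot)=1$ for $t<0$. Then (\ref{slope}) holds for all real $t$. Let
\[
\D f(t)=\int_0^\infty ae^{-aw}f(t-w)\,dw .
\]
This operator fixes constants and maps $e^{Rt}$ to $e^{R(t-d)}$. Hence
\begin{equation}\label{filter}
\begin{split}
&\D\tau(t+d)\le\tau(t)\ \text{ for all }t,\ \text{ with equality for }t\le-d,\\
&\D\tau(t+d)\ge\max\{1-e^{-at},\,1-\epsilon\}\ \text{ for }t\ge0 .
\end{split}
\end{equation}

For a node $y$ let $X_y(t)=\omega_y\psi(t,y)$, and for a gate $x$ let $Z_x^\pm=\sum_{l=0}^2X_{(x,\pm,l)}$. We integrate the equation $\dot\psi=H\psi$ at each type of state. At a gate $x$ of level $k$ we get $X_x=\D J_x$. Here $J_x(t)$ is $\omega_x$ times the smaller, over the two actions, of the means of $\psi(t,\cdot)$ after a jump from $x$. Thus
\begin{equation}\label{gate}
\min_\pm Z_x^\pm\le J_x\le\min_\pm\big(Z_x^\pm+\zeta_kZ_x^\mp\big)+16^{-k}\psi(\cdot,o).
\end{equation}
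The equations along a corridor are linear, and at a source $y$ they give
\begin{equation}\label{source}
X_y(t)=Be^{-R\sigma}E\big[e^{R\min\{t,\Gamma\}}\psi(t-\Gamma-\Gamma',o)\big],\qquad t\ge0 .
\end{equation}
At the reference state, $\psi(\cdot,1)$ lies between $(1-\epsilon)\D f$ and $\D f$, where $f=\max_j\psi(\cdot,x_j)$. By (\ref{slope}), $e^{-Rd}f\le \D f\le f$. Therefore
\begin{equation}\label{top}
(1-\epsilon)^2\max_j\psi(t,x_j)\le\psi(t,1)\le\max_j\psi(t,x_j).
\end{equation}

\begin{lemma}\label{upper}
For all $t\ge0$ and all $j$,
\[
\psi(t,x_j)\le\big(e^{-\eta\,\mathrm{dist}(t,A_{x_j})}+3\epsilon\big)G(t).
\]
\end{lemma}

\begin{proof}
Suppose that $t_0\ge0$ satisfies
\begin{equation}\label{boot}
\psi(t,o)\le\epsilon G(t)\quad\text{for all }t\le t_0 .
\end{equation}
This is true for $t_0=0$. We first prove the assertion for $t\le t_0$.

Let $y$ be a source with set $\{s\}$ whose parent has level $k$, and let $0\le t\le t_0$. In (\ref{source}) the last factor equals $1$ if $\Gamma+\Gamma'>t$. Otherwise, by (\ref{boot}) and (\ref{G}), it is at most $Ke^{-\lambda(\Gamma+\Gamma')}G(t)$. We have
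\[
Ee^{R\min\{t,\Gamma\}}\le\min\{e^{Rt},e^{R\sigma}\},\qquad
Ee^{R\Gamma-\lambda(\Gamma+\Gamma')}\le e^{R\sigma}(1+\lambda/a_y)^{-N'} .
\]
So (\ref{small}) gives
\begin{equation}\label{srcup}
X_y(t)\le F_{y,s}(t)+e^{-cP_k}G(t).
\end{equation}
This also holds for $t<0$, where $X_y=\omega_y\le e^{-cP_k}$.

Let $\Delta_k$ be the least nonnegative number such that
\[
X_x\le\sum_{s\in A_x}F_{x,s}+\Delta_kG\quad\text{on }(-\infty,t_0]
\]
for all gates $x$ of level $k$. Since $\psi(t)\le e^{Rt_0}$ there, $\Delta_k\le16^{-k}e^{Rt_0}$.

Fix a gate $x$ of level $k$ and $t\le t_0$, and let $s_*$ be a point of $A_x$ nearest to $t$. Then
\begin{equation}\label{far}
\sum_{s\in A_x,\,s\ne s_*}e^{-\eta|t-s|}\le\frac{2e^{-\eta P_k/2}}{1-e^{-\eta P_k}}\le4e^{-\eta P_k/2}.
\end{equation}
From (\ref{child}), (\ref{srcup}) and (\ref{far}) we obtain
\[
Z_x^\pm(t)\le F^\pm_{x,s_*}(t)+\big(4e^{-\eta P_k/4}+e^{-cP_k}+2\Delta_{k+1}\big)G(t).
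\]
Also $\zeta_kF^\pm_{x,s_*}(t)\le e^{-\eta P_k/4}G(t)$ by (\ref{child}). So (\ref{gate}), (\ref{min}) and (\ref{boot}) give
\[
J_x(t)\le\sum_{s\in A_x}F_{x,s}(t+d)+\big(9e^{-\eta P_k/4}+2e^{-cP_k}+16^{-k}\epsilon+4\Delta_{k+1}\big)G(t).
\]
Apply $\D$, and use (\ref{filter}) and $\D G\le G$. We get
\[
\Delta_k\le9e^{-\eta P_k/4}+2e^{-cP_k}+16^{-k}\epsilon+4\Delta_{k+1}.
\]
Since $4^k\Delta_k\to0$, iteration and (\ref{P}) yield $\Delta_0\le\epsilon/2+4\epsilon/3\le2\epsilon$. The assertion for $t\le t_0$ now follows from (\ref{env}), (\ref{far}) and $4e^{-\eta P/2}\le\epsilon$.

By (\ref{top}), it follows that $\psi(t,1)\le2G(t)$ for $t\le t_0$. As $\dot\psi(t,o)\le q\psi(t,1)$, we have
\[
\psi(t_0,o)\le1+2q\int_0^{t_0}G(t)\,dt\le1+\frac{2q}\eta G(t_0)\le\frac{5\epsilon}6G(t_0).
\]
By continuity, (\ref{boot}) therefore holds for every $t_0$.
\end{proof}

\begin{lemma}\label{lower}
For all $j$ and all $s\in A_{x_j}$ we have $\psi(s,x_j)\ge(1-\epsilon)^3G(s)$.
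\end{lemma}

\begin{proof}
Consider $x_j$ and those of its descendants whose sets contain $s$. They form a binary tree. It is finite, because the set of a gate of level $k$ lies in $[P_k,\infty)$, and its leaves are sources. For a node $y$ of this tree, let $\sigma_y$ and $B_y$ be the corner and the height of $F_{y,s}$. Put
\[
\vartheta_k=(1-\epsilon)\prod_{l\ge k}(1-e^{-a\ell_l}).
\]
We show, by induction from the leaves, that if the parent of $y$ has level $k$, then
\begin{equation}\label{two}
X_y(t)\ge\vartheta_kF_{y,s}(t)\quad\text{at the two times }t=\sigma_y\pm\ell_k .
\end{equation}

If $y$ is a source, (\ref{source}) gives, for $t\ge0$,
\[
X_y(t)\ge Be^{R(t-\sigma)}\Pr(\Gamma\ge t),\quad
X_y(t)\ge Be^{-R\sigma}E\big[e^{R\Gamma}I_{\{\Gamma\le t\}}\big]=B\Pr(\tilde\Gamma\le t).
\]
So (\ref{two}) follows from (\ref{conc}).

Now let $x$ be a gate of level $k$ whose two children in the tree satisfy (\ref{two}), and let $t_1=\sigma_x-d$. The corners of the two children are $t_1\pm\ell_k$, and both of their ramps equal $B_x$ at $t_1$. Hence $Z_x^\pm(t_1)\ge\vartheta_kB_x$. By (\ref{slope}), $Z_x^\pm(t)\ge\vartheta_kB_x\tau(t-t_1)$ for all real $t$. Then (\ref{gate}) gives
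\[
X_x(t)\ge\vartheta_kB_x\,\D\tau(t-\sigma_x+d).
\]
If $k\ge1$, this inequality, (\ref{filter}) and $\ell_{k-1}\ge d$ give (\ref{two}) for $x$, with $k-1$ in place of $k$. This completes the induction. For $x=x_j$ and $t=s$, the same inequality gives $\psi(s,x_j)\ge\vartheta_0(1-\epsilon)G(s)$. Finally $\vartheta_0\ge(1-\epsilon)^2$ by (\ref{P}).
\end{proof}

The two estimates give our main theorem.

\begin{theorem}\label{main}
Let $R>\gamma>0$, let $g$ satisfy (A3), and let $\varepsilon\in(0,1)$. There are games as in {\rm(i)} and {\rm(ii)} below with the following common properties. They have bounded rates and satisfy (A1), with drift rate $\gamma$, and (A2). The cost depends only on the state and takes the values $0$ and $R$. Player 1 has two actions, and the number of successors of a state is bounded.
\begin{enumerate}
\item[(i)] Player 2 has finitely many actions, which matter only at state $1$, and
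\[
|\ln\psi(t,1)-g(t)|\le\varepsilon\quad\text{for all large }t .
\]
\item[(ii)] Player 2 has a single action, each state has at most seven successors, and $\ln\psi(\cdot,1)-g$ is bounded. Moreover there is $P>0$ such that, for all large integers $n$,
\[
e^{-g(t)}\psi(t,1)\ge1-\varepsilon\ \text{ at }t=nP,\qquad e^{-g(t)}\psi(t,1)\le\varepsilon\ \text{ at }t=(n+\tfrac12)P .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The common properties follow from the construction and Lemma \ref{adm}. The union of the sets $A_{x_j}$ is the progression $\{P+nP/m:n\ge0\}$. By Lemma \ref{lower} and (\ref{top}), $\psi(\cdot,1)\ge(1-\epsilon)^5G$ on this progression. Since $\psi$ is nondecreasing and $g'\le R$, Lemma \ref{upper} and (\ref{top}) now give
\[
(1-\epsilon)^5e^{-RP/m}G(t)\le\psi(t,1)\le(1+3\epsilon)G(t),\qquad t\ge P .
\]
For (i) take $m\ge RP/\epsilon$. For (ii) take $m=1$. Then Lemma \ref{upper} also gives $\psi(t,1)\le4\epsilon G(t)$ at $t=(n+\frac12)P$. In both cases it remains to choose $\epsilon$ small in terms of $\varepsilon$, and to recall that $g$ was modified only on a bounded interval.
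\end{proof}

\section{Analysis of the Two Limits}

We first show that the bounds of Theorems \ref{growth} and \ref{ergodic} cannot be improved.

\begin{theorem}\label{sharp}
Let $R>\gamma>0$ and $0<\lambda<\Lambda<R\lambda/(\gamma+\lambda)$. There is a game satisfying (A1) and (A2), with $\|r\|_\infty=R$, such that
\[
\lim_{n\to\infty}\rho^n\le\liminf_{t\to\infty}\frac{\ln\psi(t,1)}t=\lambda,\qquad
\Lambda=\limsup_{t\to\infty}\frac{\ln\psi(t,1)}t\le\underline\rho=\overline\rho .
\]
Consequently, over all games with these $R$ and $\gamma$, each of the quantities
\[
\underline\rho-\lim_n\rho^n,\qquad \overline\rho-\lim_n\rho^n,\qquad
\limsup_{t\to\infty}\frac{\ln\psi(t,1)}t-\liminf_{t\to\infty}\frac{\ln\psi(t,1)}t
\]
has supremum exactly $(\sqrt R-\sqrt\gamma)^2$.
\end{theorem}

\begin{proof}
Let $g$ have slope $\Lambda$ on $[n!,(n+1)!)$ for odd $n$, and slope $\lambda$ elsewhere. Then $\lambda(g)=\liminf g(t)/t=\lambda$ and $\Lambda(g)=\Lambda$, so (A3) holds. Take the game of Theorem \ref{main}(ii). The first inequality follows from Theorems \ref{growth} and \ref{ergodic}. Player 2 has one action, so $\underline\rho=\overline\rho$, and $E_1[e^{\mathcal C_t}]\ge\psi(t,1)$ under every strategy of player 1. Hence $\underline\rho\ge\Lambda$.

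Now take $\lambda=\sqrt{R\gamma}-\gamma$ and let $\Lambda\uparrow\Phi(\lambda)$. By (\ref{gap}) the three suprema are at least $(\sqrt R-\sqrt\gamma)^2$. Theorems \ref{growth} and \ref{ergodic} give the reverse inequality.
\end{proof}

Since truncation can give the wrong constant, one may try to let $t\to\infty$ in $\bar\psi(t)$ without truncating. Suppose that the growth rate exists and that each state has finitely many successors. If the minimizer has no choice to make, every limit point is then a solution. This is a ratio limit theorem in the spirit of Kingman and Orey \cite{KO}.

\begin{theorem}\label{maxonly}
Assume (A1) and (A2). Suppose that $U_1$ is a single point and that $t^{-1}\ln\psi(t,1)\to\rho$. Then $\frac d{dt}\ln\psi(t,i)\to\rho$ for every $i$. If, in addition, each state has finitely many successors, then every pointwise limit point of $\bar\psi(t)$ as $t\to\infty$ solves (\ref{hji}).
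\end{theorem}

\begin{proof}
Write a Markov strategy on $[0,t]$ as $\tilde v(s/t,\cdot)$, with $\tilde v$ defined on $[0,1]\times S$. The bounded operators $Q_s=L_{\tilde v(s,\cdot)}+M$ have nonnegative entries, and
\[
e^{Mt}E_i\big[e^{\mathcal C_t}\big]=\sum_{k\ge0}t^k\int_{0<s_1<\dots<s_k<1}(Q_{s_1}\cdots Q_{s_k}1)(i)\,ds_1\cdots ds_k .
\]
For fixed $\tilde v$ this is a power series in $t$ with nonnegative coefficients, so its logarithm is a convex function of $\ln t$. Convexity is preserved by the supremum over $\tilde v$. Thus the functions
\[
z\mapsto Me^z+t^{-1}\ln\psi(te^z,i)
\]
are convex. By the hypothesis and (\ref{harnack}), they converge to $(M+\rho)e^z$ as $t\to\infty$. Hence their derivatives at $z=0$ converge to $M+\rho$, which is the first assertion. It says that $H\bar\psi(t)(i)/\bar\psi(t,i)\to\rho$. With finitely many successors we may pass to the limit inside $H$.
\end{proof}

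Two actions for the minimizer are enough to destroy this conclusion along every sequence of horizons.

\begin{theorem}\label{osc}
Let $R>\gamma>0$, $0<\rho<R-\gamma$ and $0<\varepsilon<1/2$. There is a game satisfying (A1) and (A2), with $\|r\|_\infty=R$, in which player 1 has two actions, player 2 has one, each state has at most seven successors, and the following hold.
\begin{enumerate}
\item[(i)] The function $e^{-\rho t}\psi(t,1)$ lies between two positive constants. For some $P>0$ and all large $n$, it is at least $1-\varepsilon$ at $nP$ and at most $\varepsilon$ at $(n+\frac12)P$.
\item[(ii)] The equation (\ref{hji}) has a positive solution with this constant $\rho$.
\item[(iii)] Every sequence $t_n\to\infty$ has a subsequence along which $\bar\psi(t_n)$ converges pointwise to a positive function. No such limit $f$ satisfies $Hf=\rho'f$ for any constant $\rho'$.
\end{enumerate}
\end{theorem}

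\begin{proof}
The function $g(t)=\rho t$ satisfies (A3). Take the game of Theorem \ref{main}(ii). This gives (i). By (\ref{harnack}), $e^{-\rho t}\psi(t,j)$ lies between two positive constants for each $j$.

(ii) Let $D\ni1$ be finite, and let $\partial D$ be the finite nonempty set of its successors outside $D$. Solve the finite system $\dot f=Hf-\rho f$ on $D$, with $f(0)=0$ on $D$ and $f\equiv1$ on $\partial D$. The system preserves order and $\dot f(0)\ge0$, so $f$ is nondecreasing in $t$. It is bounded by a constant multiple of $e^{-\rho t}\psi(t)$. Hence it converges to some $f_D\ge0$ with $Hf_D=\rho f_D$ on $D$.

If $j$ is a successor of $i\in D$, then
\[
(M+\rho)f_D(i)\ge\min_u\pi_{ij}(u)\,f_D(j),
\]
and in our game this minimum is positive. It follows that $f_D(1)>0$. It also follows that, for each $j$, the ratio $f_D(j)/f_D(1)$ stays in a compact subset of $(0,\infty)$ once $D$ is large. A diagonal limit as $D\uparrow S$ is a positive solution of (\ref{hji}), because each state has finitely many successors.

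(iii) The first assertion follows from (\ref{harnack}). Suppose that $\bar\psi(t_n)\to f$ and $Hf=\rho'f$. By (\ref{slope}) and the Arzel\`a-Ascoli theorem, we may assume that
\[
\psi(t_n+w,i)/\psi(t_n,1)\to\Psi(w,i)
\]
locally uniformly in $w\ge0$, for each $i$. Then $\Psi(0)=f$, and $\dot\Psi=H\Psi$ at each state. Also $0\le\dot\Psi/\Psi\le R$, and in particular $0\le\rho'\le R$. Therefore
\[
\Delta(w):=\sup_i\big|\ln\Psi(w,i)-\ln f(i)-\rho'w\big|\le Rw .
\]
The operator $H+M$ preserves order and is positively homogeneous. Comparing $\Psi(w)$ with $e^{\rho'w\pm\Delta(w)}f$, we obtain
\[
e^{-2\Delta(w)}(M+\rho')\le M+\dot\Psi(w,i)/\Psi(w,i)\le e^{2\Delta(w)}(M+\rho').
\]
Hence $\Delta(w)\le(M+R)\int_0^w(e^{2\Delta(s)}-1)\,ds$, and Gronwall's inequality gives $\Delta=0$.

Thus $\ln\psi(t_n+w,1)-\ln\psi(t_n,1)\to\rho'w$ uniformly on $[0,2P]$. But $[t_n,t_n+2P]$ contains an interval $[kP,(k+1)P]$, and for large $k$ part (i) gives
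\[
\ln\psi(kP,1)-2\ln\psi\big((k+\tfrac12)P,1\big)+\ln\psi((k+1)P,1)\ge2\ln\frac{1-\varepsilon}\varepsilon>0 .
\]
This contradicts the convergence to a linear function.
\end{proof}

\section{Conclusions}

We have determined how far the passage from the finite horizon game to the ergodic game in \cite{GSP} extends under the Lyapunov condition. In the notation of that paper, truncation gives the value of the game when $\|r\|_\infty\le2\delta$. For larger costs its worst-case error is $(\sqrt{\|r\|_\infty}-\sqrt{2\delta})^2$. Without truncation, the normalized finite horizon value converges when $\|r\|_\infty<2\delta$. For every cost bound above $2\delta$, it may have no limit point which solves the HJI equation.

Theorem \ref{main} does not cover functions with equality in (\ref{nec}), or with slopes approaching $0$ or $R$. Our examples use large, though bounded, rates, and we have not determined the best constant when $M$ is also prescribed. We also do not know whether the behaviour in Theorem \ref{osc} can occur for birth and death chains.

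\begin{thebibliography}{99}

\bibitem{AP} S. R. Anugu and G. Pang, Exponential rate of convergence of relative value iteration algorithms for ergodic controls of diffusions, arXiv:2606.31431.

\bibitem{AB} A. Arapostathis and V. S. Borkar, On the relative value iteration with a risk-sensitive criterion, arXiv:1912.08758.

\bibitem{BaM} S. Balaji and S. P. Meyn, Multiplicative ergodicity and large deviations for an irreducible Markov chain, Stochastic Process. Appl. 90 (2000), 123--144.

\bibitem{BB} A. Biswas and V. S. Borkar, Ergodic risk-sensitive control -- a survey, arXiv:2301.00224.

\bibitem{BP} A. Biswas and S. Pradhan, Ergodic risk-sensitive control of Markov processes on countable state space revisited, arXiv:2104.04825.

\bibitem{BoM} V. S. Borkar and S. P. Meyn, Risk-sensitive optimal control for Markov decision processes with monotone cost, Math. Oper. Res. 27 (2002), 192--209.

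\bibitem{BS} W. Bryc and W. Smolenski, On the convergence of averages of mixing sequences, J. Theoret. Probab. 6 (1993), 473--483.

\bibitem{CC} R. Cavazos-Cadena, Optimality equations and inequalities in a class of risk-sensitive average cost Markov decision chains, Math. Methods Oper. Res. 71 (2010), 47--84.

\bibitem{Chung} K. L. Chung, Markov Chains with Stationary Transition Probabilities, Springer, 1960.

\bibitem{GGPP} M. K. Ghosh, S. Golui, C. Pal and S. Pradhan, Zero-sum games for continuous-time Markov decision processes with risk-sensitive average cost criterion, arXiv:2109.08837.

\bibitem{GSP} M. K. Ghosh, K. Suresh Kumar and C. Pal, Zero-sum risk-sensitive stochastic games for continuous time Markov chains, Stoch. Anal. Appl. 34 (2016), 835--851; arXiv:1603.02400.

\bibitem{HM} M. Hairer and J. C. Mattingly, Yet another look at Harris' ergodic theorem for Markov chains, in: Seminar on Stochastic Analysis, Random Fields and Applications VI, Birkh\"auser, 2011, 109--117.

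\bibitem{Kesten} H. Kesten, A ratio limit theorem for (sub) Markov chains on $\{1,2,\dots\}$ with bounded jumps, Adv. in Appl. Probab. 27 (1995), 652--691.

\bibitem{KO} J. F. C. Kingman and S. Orey, Ratio limit theorems for Markov chains, Proc. Amer. Math. Soc. 15 (1964), 907--910.

\bibitem{Kozma} G. Kozma, A graph counterexample to Davies' conjecture, arXiv:1111.4593.

\bibitem{SP} K. Suresh Kumar and C. Pal, Risk-sensitive ergodic control of continuous time Markov processes with denumerable state space, Stoch. Anal. Appl. 33 (2015), 863--881.

\bibitem{Vig} G. Vigeral, A zero-sum stochastic game with compact action sets and no asymptotic value, Dyn. Games Appl. 3 (2013), 172--186.

\end{thebibliography}

\end{document}
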